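# CONSTRAINT QUALIFICATIONS OF FINITE ORDER: AN IMPOSSIBILITY THEOREM FOR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa [1] asked for the least that must be assumed of a system of constraints if every constrained maximum is to have Lagrange multipliers. They gave the answer for convex constraint sets, and Gould and Tolle [9] gave it in general. Both answers refer to the constraint set itself, whereas in applications one wants a condition on the derivatives of the constraints. For first derivatives, minimal conditions of this kind were found by Hurwicz and Richter [12]. Theorem 3 of [1] shows that curvature can make up for dependent gradients, but it leaves nonlinear equality constraints aside. Conditions involving second and higher derivatives have since been given by Tret'yakov [16], Avakov [4], Arutyunov [2], Gfrerer [8] and others, and the constraints which occur in generic families have been examined in [10].

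The present paper asks exactly when the derivatives of order at most $k$, at a single point, guarantee the existence of multipliers. Theorem 1 gives a necessary and sufficient condition for every $k$, provided the equality constraints have independent gradients; this condition can be checked by a finite computation. Theorem 2 gives one for equality constraints whose Taylor polynomials are homogeneous and have a clean zero set, in the sense of Section 2. Here the condition is topological.

The main result, Theorem 3, is that for equality constraints in general the question is undecidable, already for $k=2$. From any Diophantine equation one can compute gradients and Hessians which guarantee multipliers if and only if the equation has no solution. The numbers of variables and constraints depend on the equation; if the order $k$ is allowed to vary instead, 27 variables and 13 constraints suffice. It follows that, for each $k\ge2$ and problems of unrestricted size, no effectively verifiable constraint qualification of order $k$ is the weakest one. Likewise, no effective necessary condition of order $k$ for a maximum is the strongest one.

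The topological part of the argument draws on earlier work. The complexes in Lemma 3 are those of Čadek, Krčál, Matoušek, Vokřínek and Wagner [6], and the idea of encoding an equation by the square of a characteristic class is that of Manin and Weinberger [13]. Franek and Krčál [7] deduced from [6] that it is undecidable whether a piecewise linear system stays solvable under all continuous perturbations of a given size. In the present problem the perturbations are Taylor remainders, which may be polynomial and of arbitrarily high order, the data are quadratic forms, and solutions must persist on both sides of every hyperplane.

## 2. Definitions and Preliminary Remarks.

The point under examination is the origin of $R^n$, and a bar denotes evaluation there. Ineffective constraints are omitted. Let $g$ and $h$ be vector valued functions with $g(0)=0$, $h(0)=0$; either may be absent. Put

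$$(1)\qquad C=\{x: g(x)\ge0,\ h(x)=0\},\qquad K_2=\{\xi:\bar g_x\xi\ge0,\ \bar h_x\xi=0\}.$$

Let $T$ consist of $0$ and the positive multiples of all limits of $x_j/|x_j|$, where $x_j\in C$, $x_j\ne0$, $x_j\to0$. For any set $B$, write $B^-=\{a: a\xi\le0 \text{ for all }\xi\in B\}$.

The constraints are *Lagrange regular* if, for every differentiable $f$ with a local maximum over $C$ at the origin, there are $y\ge0$ and $z$ with $\bar f_x+y\bar g_x+z\bar h_x=0$. By Farkas' Lemma, this conclusion means $\bar f_x\in K_2^-$. The theorem of Gould and Tolle [9] states that

$$(2)\qquad (g,h)\text{ is Lagrange regular if and only if } T^-=K_2^-.$$

The *$k$-jet* of $(g,h)$ is the pair $(G,H)$ of its Taylor polynomials of degree $k$. A $k$-jet will be called *qualifying* if every system of class $C^k$ having that jet is Lagrange regular. A *constraint qualification of order $k$* is any set of qualifying $k$-jets; the weakest one is the set of all of them. A qualification is *verifiable* if some algorithm, given a jet with rational coefficients, halts exactly when the jet belongs to it.

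A set is semialgebraic if it is defined by finitely many polynomial equations and inequalities. The following facts will be used (see [5], [15]).

(3) A statement formed from polynomial inequalities with rational coefficients, logical connectives, and quantifiers over real variables can be decided by an algorithm.

(4) If a semialgebraic function $\mu(r)$ tends to $0$ as $r\downarrow0$, then, for some $0<\alpha<1$, $\mu(r)<r^\alpha$ for all small $r>0$.

(5) If $Y$ is compact and semialgebraic, then, for small $c>0$, the set $Y\cap\{ax\ge c\}$ is a deformation retract of $Y\cap\{ax>0\}$. This follows from Hardt's triviality theorem.

By (3), any qualification written out in terms of finitely many multipliers and directions, subject to polynomial inequalities in the derivatives, is verifiable.

Let $P$ be a polynomial map. At a zero $\xi$ of $P$, define the *multiplier space*

$$(6)\qquad N(\xi)=\{u: uP_x(\xi)=0\}.$$

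A *multiplier field* on a set $S$ of zeros is a continuous function $u(\xi)$ with $0\ne u(\xi)\in N(\xi)$ for all $\xi\in S$. The empty set is regarded as carrying one. If the rank of $P_x$ is locally constant on $S$, the spaces (6) form a vector bundle, and a multiplier field is a section which vanishes nowhere.

We call $P$ *clean* at a zero if the nearby zeros form a smooth manifold whose tangent space at each point is the kernel of $P_x$. The following remark will be used to eliminate variables.

(7) Suppose some of the equations $P=0$ have independent gradients, and so define a manifold $W$. Then $P$ is clean if and only if the remaining equations, restricted to $W$, are clean. The two systems have isomorphic multiplier bundles.

Indeed, the two derivatives have the same kernel. Also, a combination of the remaining gradients vanishes on the tangent space of $W$ exactly when it is a combination, necessarily unique, of the first gradients.

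When the components of $P$ are forms of one degree $k\ge2$, the set of its zeros other than the origin will be denoted by $Z$. Such a $P$ is called clean if it is clean at every point of $Z$. Note that $N(\lambda\xi)=N(\xi)$ for $\lambda\neq0$.

The first lemma is a version of the classical Lyapunov–Schmidt reduction.

**Lemma 1.** *Let $P$ be a system of forms of degree $k\geq2$. Let $S\subset Z$ be a compact set on which the rank of $P_x$ is locally constant and which carries no multiplier field. If $h$ is of class $C^k$ with $k$-jet $P$, then the cone $T$ of the constraints $h=0$ meets $S$.*

Proof: As $t\downarrow0$, the functions $h_t(x)=t^{-k}h(tx)$ converge to $P$, together with their first derivatives, uniformly on compact sets. For $\xi\in S$ let $A=P_x(\xi)$, and let $A^+$ be its Moore–Penrose inverse. By the assumption on the rank, $A^+$ is continuous in $\xi$; let $c>0$ bound its norm.

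Choose $\eta>0$ so that, for all small $t$, the derivative of $h_t$ at $\xi+w$ differs from $A$ by at most $1/(2c)$ whenever $\xi\in S$ and $|w|\le\eta$. For small $t$ we also have $c|h_t(\xi)|\le\eta/2$ on $S$. Then

$$w\mapsto A^+[Aw-h_t(\xi+w)]$$

maps the ball $|w|\le\eta$ into itself and has Lipschitz constant $1/2$. Its fixed point $w_t(\xi)$ is continuous in $\xi$, and $|w_t(\xi)|\le2c|h_t(\xi)|$ tends to zero uniformly.

The fixed point lies in the range of $A^+$, so that $A^+Aw_t=w_t$. Hence $A^+h_t(\xi+w_t)=0$. The kernel of $A^+$ is the orthogonal complement of the range of $A$; therefore

$$h_t(\xi+w_t(\xi))\in N(\xi).$$

Since $S$ carries no multiplier field, this function vanishes at some $\xi_t\in S$. Then $t(\xi_t+w_t(\xi_t))\in C$, and any limit point of $\xi_t$ lies in $T\cap S$. Q.E.D.

**Lemma 2.** *Let $P$ be clean at a zero $\xi$. Suppose $\xi_j\to\xi$ and $P(\xi_j)/\tau_j\to v$, where $\tau_j\ne0$ and $\tau_j\to0$. Then $uv=0$ for every $u\in N(\xi)$.*

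Proof: Let $\pi_j$ be a zero of $P$ nearest to $\xi_j$, and put $d_j=\xi_j-\pi_j$. For large $j$, $d_j$ is orthogonal to the kernel of $P_x(\pi_j)$, and this matrix has the same rank as its limit $P_x(\xi)$. Hence $|P_x(\pi_j)d_j|\ge c|d_j|$ for a fixed $c>0$. Since

$$P(\xi_j)=P_x(\pi_j)d_j+O(|d_j|^2),$$

the vectors $d_j/\tau_j$ are bounded. If $d$ is a limit point of them, then $v=P_x(\xi)d$. Q.E.D.

## 3. Lagrange Regularity and the Jet of the Constraints.

**Theorem 1.** *Let $(G,H)$ be a $k$-jet, $k\ge1$, for which the rows of $\bar H_x$ are independent. It is qualifying if and only if, for every $a\notin K_2^-$, there is an $\varepsilon>0$ such that the origin lies in the closure of*

$$(8)\qquad \{x\ne0:\ H(x)=0,\quad G^j(x)\ge\varepsilon|x|^k\text{ for all }j,\quad ax\ge\varepsilon|x|\}.$$

*For rational jets this condition is decidable.*

Proof: Suppose the condition holds. Let $(g,h)$ have the given jet, and let $\bar f_x=a\notin K_2^-$. As $x\to0$ in (8), we have $h(x)=o(|x|^k)$. By the implicit function theorem there is an $x'$ with $h(x')=0$ and $|x'-x|=o(|x|^k)$. For small $x$ we then have $g(x')>0$ and $f(x')>f(0)$. Thus the origin is not a local maximum of $f$.

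Suppose the condition fails for some $a\notin K_2^-$. Let $\mu(r)$ be the largest of $0$ and the numbers

$$\min\{ax/r,\ G^1(x)/r^k,\ G^2(x)/r^k,\dots\},\qquad |x|=r,\quad H(x)=0.$$

This function is semialgebraic and tends to $0$. Take $\alpha$ as in (4), and put

$$g^j=G^j-|x|^{k+\alpha},\qquad h=H,\qquad f=ax-|x|^{1+\alpha}.$$

The constraints are of class $C^k$ and have the given jet. If $x\in C$ and $r=|x|>0$ is small, then $G^j(x)/r^k\ge r^\alpha>\mu(r)$ for all $j$. Hence $ax/r\le\mu(r)$, and $f(x)<0$. The origin is therefore a local maximum without multipliers.

The last assertion follows from (3). Q.E.D.

For $k=2$ the condition says precisely how much convexity is needed. Let $K_*$ be the set of $\xi\in K_2$ such that

$$(9)\qquad (u\bar g_{xx}+v\bar h_{xx})(\xi,\xi)>0\quad\text{whenever}\quad u\ge0,\ u\ne0,\ u\bar g_x+v\bar h_x=0.$$

**Corollary 1:** *If the rows of $\bar h_x$ are independent, the 2-jet of $(g,h)$ is qualifying if and only if $K_*^-=K_2^-$.*

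Proof: It is enough to show that (8) accumulates at the origin for some $\varepsilon>0$ exactly when $a\xi>0$ for some $\xi\in K_*$.

If (8) accumulates at the origin, let $\xi$ be a limit of $x/|x|$. Then $\xi\in K_2$ and $a\xi>0$. For $(u,v)$ as in (9), $uG+vH$ is a quadratic form which is at least $\varepsilon|x|^2\sum u_j$ on (8). Hence $\xi\in K_*$.

Conversely, let $\xi\in K_*$ and $a\xi>0$. By Motzkin's theorem of the alternative, there is an $\eta$ with

$$\bar g_x\eta+\tfrac12\bar g_{xx}(\xi,\xi)>0,\qquad \bar h_x\eta+\tfrac12\bar h_{xx}(\xi,\xi)=0.$$

The manifold $H=0$ contains a path $\theta\xi+\theta^2\eta+O(\theta^3)$, and this lies in (8) for small $\varepsilon$ and small $\theta>0$. Q.E.D.

Sufficient conditions of the type (9) are known; compare [8].

For $k=1$, dependent equalities cause no difficulty. If $v\bar H_x=0$ with $v\ne0$, then $h=H+|x|^2v$ vanishes only at the origin, so that the jet is qualifying exactly when $K_2=\{0\}$. The weakest qualification of order one is thus decidable in every case; compare [12]. For higher orders we have the following.

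**Theorem 2.** *Let $P$ be a clean system of forms of degree $k\ge2$. Then $P$ is a qualifying $k$-jet for the constraints $h=0$ if and only if there is no $a\ne0$ for which $Z\cap\{ax>0\}$ carries a multiplier field.*

Proof: Here $K_2=R^n$. By (2), Lagrange regularity means that $T$ meets every open half-space $\{ax>0\}$. Let $Y$ be the set of unit vectors in $Z$.

Suppose $Z\cap\{ax>0\}$ carries no multiplier field. By homogeneity, neither does $Y\cap\{ax>0\}$. By (5) and the homotopy invariance of vector bundles, neither does the compact set $Y\cap\{ax\ge c\}$ for small $c>0$. By Lemma 1, $T$ meets this set for every $h$ of class $C^k$ with jet $P$. This proves sufficiency.

Now let $u$ be a multiplier field on $Z\cap\{ax>0\}$. Each point $\xi'$ of $Y\cap\{ax>0\}$ has a neighborhood in that set on which $u(\xi)\cdot u(\xi')>0$. Multiply countably many of the vectors $u(\xi')$ by nonnegative bump functions, and add them with sufficiently small positive coefficients. In this way we obtain a $C^\infty$ function $\sigma$ on the unit sphere with

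$$(10)\qquad u(\xi)\sigma(\xi)>0\quad\text{on }Y\cap\{ax>0\}.$$

The function $h(x)=P(x)+e^{-1/|x|^2}\sigma(x/|x|)$, with $h(0)=0$, is of class $C^\infty$ and has the jet $P$. Let $x_j\to0$ be nonzero solutions of $h=0$, with $\xi_j=x_j/|x_j|\to\xi$. Then $P(\xi_j)=\tau_j\sigma(\xi_j)$, where $\tau_j\ne0$ and $\tau_j\to0$. Hence $\xi\in Y$, and Lemma 2 and (10) show that $a\xi\le0$. Thus $h$ is not Lagrange regular. Q.E.D.

If $P_x$ has full row rank throughout $Z$, the condition says only that $Z$ spans $R^n$. This is the regular case studied in [4] and [16].

The topology is already visible in five variables $(t,s,y)$, $y\in R^3$. Let

$$P=(|y|^2-t^2,\ sy).$$

The derivative has full row rank at no zero. On the sphere $t=1$, $s=0$, $|y|=1$, the multiplier spaces are the tangent planes, so that there is no multiplier field. By Lemma 1, the function $t$ has no local maximum at the origin under any $C^2$ equality constraints with this 2-jet.

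For $k=2$, the assumption that the gradients vanish is no restriction. Solve a maximal independent set of the equations by the implicit function theorem, taking the kernel of $\bar h_x$ as the space of parameters. The combinations of the equations which have zero gradient then become a system whose 2-jet is their quadratic part $P$, restricted to that kernel. Every $C^2$ system with the jet $P$ arises in this way, and $T$ is unchanged. Hence the original jet is qualifying if and only if $P$ is.

## 4. Constraints Associated with a Diophantine Equation.

Let $D$ be a polynomial equation with integer coefficients. It is called *solvable* if it has a solution in integers. By the theorem of Davis, Putnam, Robinson and Matiyasevich [14],

(11) no algorithm halts exactly on the unsolvable equations.

One particular vector bundle will be needed. For $y\in R^5$, define an operator on the ten-dimensional space $\Lambda^2R^5$ by

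$$J_yw=*(y\wedge w),$$

where $*$ is the Hodge star. It is linear in $y$, has integer coefficients, and is symmetric, since $\langle\mu,J_yw\rangle=*(y\wedge w\wedge\mu)$. For $y$ in the unit sphere $S^4$, the space

$$\Lambda(y)=\{w:J_yw=w\}$$

consists of the self-dual 2-forms on $y^\perp$, and has dimension three. We use two standard facts.

(12) $\Lambda$ is the bundle of traceless skew-Hermitian endomorphisms of an $SU(2)$-bundle $V$ whose second Chern class $c_2(V)$ generates $H^4(S^4;\mathbb Z)$. Here $V$ is a half-spin bundle; see [3].

(13) If $X$ is a finite complex of dimension at most four, every element of $H^4(X;\mathbb Z)$ is the pullback of a given generator under some map $X\to S^4$. Two $SU(2)$-bundles over $X$ with equal $c_2$ are isomorphic.

The first part of (13) is contained in Hopf's classification of maps into spheres. So is the second, since the classifying space of $SU(2)$ has $S^4$ as its 7-skeleton.

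Below, a simplicial map into $S^4$ means a simplicial map into the boundary of the standard cross-polytope of $R^5$, followed by radial projection.

**Lemma 3.** *From $D$ one can compute a finite nonempty simplicial complex $X$ of dimension at most four and a simplicial map $\psi:X\to S^4$, such that $\psi^*\Lambda$ has a nowhere vanishing section if and only if $D$ is solvable.*

Proof: By introducing unknowns for intermediate results, and duplicating unknowns, replace $D$ by a system of equations of degree at most two which contains no squares. Add unknowns $e,e'$ and the equation $ee'=1$, and multiply every linear term by $e$. The system now has the form

$$(14)\qquad \sum_{i<j}c^l_{ij}a_ia_j=b_l,\qquad l=1,\dots,s,$$

in integer unknowns $a_1,\dots,a_r$. A solution has $e=\pm1$, and changing all signs if necessary makes $e=1$. Hence (14) is solvable exactly when $D$ is.

Following [6], take a wedge of $r$ two-spheres, with inclusions $\iota_i$. For each $l$, attach a four-cell along the sum of Whitehead products $\sum_{i<j}c^l_{ij}[\iota_i,\iota_j]$. The groups $H^2$ and $H^4$ of the resulting space are free, with bases $\alpha_i$ and $\beta_l$ such that

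$$(15)\qquad \alpha_i^2=0,\qquad \alpha_i\alpha_j=\sum_lc^l_{ij}\beta_l\quad(i<j).$$

This space is homotopy equivalent to a finite simplicial complex $X$ of the same dimension ([11], Theorem 2C.5). By (13), after subdivision there is a simplicial map $\psi$ with

$$(16)\qquad -c_2(\psi^*V)=2\sum_lb_l\beta_l.$$

The cohomology ring of a finite simplicial complex is computable. Therefore a complex, a map and bases satisfying (15) and (16) can be found by trying all candidates in turn.

By (15), the class (16) is a square $(\sum a_i\alpha_i)^2$ if and only if (14) is solvable. Suppose $\psi^*\Lambda$ has a nowhere vanishing section. By (12), this is an endomorphism of $\psi^*V$ with eigenvalues $\pm i\lambda$, $\lambda>0$. Its eigenspaces split $\psi^*V$ as $L\oplus L^{-1}$, so that (16) equals $c_1(L)^2$.

Conversely, suppose (16) equals $\alpha^2$, and let $L$ be the complex line bundle with $c_1(L)=\alpha$. By (13), $\psi^*V$ is isomorphic to $L\oplus L^{-1}$. The endomorphism $\operatorname{diag}(i,-i)$ is the required section. Q.E.D.

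**Lemma 4.** *From $D$ one can compute a polynomial map $F:R^{25}\to R^{12}$ with rational coefficients, clean at all its zeros, whose zero set $M$ is compact and nonempty, and carries a multiplier field if and only if $D$ is solvable.*

Proof: Embed the complex $X$ of Lemma 3 in $R^9$ by placing its vertices at the points $(j,j^2,\dots,j^9)$. We seek a compact rational polyhedron $U\subset R^9$, a continuous rational piecewise linear map $\rho:U\to X$, and a rational polynomial $\varphi(y,z)$, with the following properties on $S^4\times R^9$:

(17) $\varphi(\psi(z),z)>0$ for $z\in X$;

(18) $\varphi(y,z)\ge0$ implies $z\in U$ and $y\cdot\psi(\rho(z))>0$;

(19) $0$ is a regular value of the restriction of $\varphi$ to $S^4\times R^9$.

These objects exist. Let $U$ be a regular neighborhood of $X$, with retraction $\rho$, and let $U$ lie in $|z|<r$, with $r$ rational. The conclusion of (18) holds within some distance $\delta>0$ of the graph $\Gamma=\{(\psi(z),z):z\in X\}$. Choose a rational $\varepsilon>0$ with $\varepsilon r^2<\delta^2/4$. If a rational polynomial $p$ approximates the distance from $\Gamma$ closely enough on $S^4\times\{|z|\le r\}$, then

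$$\varphi=\varepsilon(r^2-|z|^2)-p^2$$

satisfies (17) and (18). It has only finitely many critical values on $S^4\times R^9$ (see [5]), so that subtracting a small positive rational secures (19). By (3), suitable $U,\rho,\varphi$ can be found by trial.

For $y\in R^5$, $z\in R^9$, $w\in\Lambda^2R^5$ and $s\in R$, define

$$(20)\qquad F(y,z,w,s)=\big(|y|^2-1,\ \ w-J_yw,\ \ |w|^2+s^2-\varphi(y,z)\big).$$

Its zero set $M$ is nonempty by (17) and compact by (18). The first eleven equations define a manifold of dimension $4+9+3+1=17$. On this manifold the last component has $0$ as a regular value: if $(w,s)\ne0$, differentiate along a rescaling of $(w,s)$, and otherwise use (19). Thus $M$ is a manifold of dimension 16.

Let $(\lambda,\mu,\nu)$ belong to the multiplier space at a point of $M$. Differentiation in $w$ and $s$ gives

$$(21)\qquad (I-J_y)\mu+2\nu w=0,\qquad \nu s=0.$$

Taking the inner product with $w$, we find $\nu|w|^2=0$. If $\nu\ne0$, then $w=0$, $s=0$ and $\varphi=0$, and differentiation along $S^4\times R^9$ contradicts (19). Hence $\nu=0$, and $\mu\in\Lambda(y)$ by (21).

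Since $w$ and $\mu$ are self-dual forms on $y^\perp$, the gradient of $\langle\mu,J_yw\rangle$ in $y$ is $\langle\mu,w\rangle y$. The only remaining condition is therefore $2\lambda=\langle\mu,w\rangle$. Thus the multiplier bundle of $F$ is isomorphic to the pullback of $\Lambda$ under the projection $y:M\to S^4$. In particular, the derivative of $F$ has rank $12-3=9$ and a kernel of dimension 16, so that $F$ is clean.

A multiplier field on $M$, restricted to the points $\big(\psi(z),z,0,\sqrt{\varphi(\psi(z),z)}\big)$ with $z\in X$, gives a nowhere vanishing section of $\psi^*\Lambda$. Conversely, by (18), the maps $y$ and $\psi(\rho(z))$ from $M$ to $S^4$ are never antipodal, and hence are homotopic. The multiplier bundle is therefore isomorphic to a pullback of $\psi^*\Lambda$, and a nowhere vanishing section of the latter gives a multiplier field. The assertion follows from Lemma 3. Q.E.D.

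It remains to lower the degree to two and to place a copy of $M$ in every half-space. The auxiliary variables which lower the degree also create new half-spaces, so that the two things must be done together.

**Lemma 5.** *From the map $F$ of Lemma 4 one can compute a clean system $P$ of quadratic forms with integer coefficients, in variables $x=(x_0,\dots)$, such that:*

(22) *$x_0\ne0$ on $Z$;*

(23) *$Z\cap\{x_0=\pm1\}$ is a finite disjoint union of copies of $M$, on each of which the multiplier bundle is isomorphic to that of $F$;*

(24) *every half-space $\{ax>0\}$, $a\neq0$, contains one of these copies.*

*The same properties can be obtained with 13 forms of one even degree in 27 variables.*

Proof: Duplicate the variables of $F$, adding linear equations which make the duplicates equal, until every equation has degree at most one in each variable. By (7), this preserves cleanness and the multiplier bundle. Let the variables now be $v_1,\dots,v_d$, and put $n=2^d+1$. By translating and rescaling each variable, arrange that

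$$(25)\qquad |v_i-1|<\frac1{5nd}\quad\text{on }M.$$

A bound for $M$, which is needed for this, is computable by (3). After clearing denominators, the equations read $\sum_Ic^j_I\prod_{i\in I}v_i=0$, where $I$ runs over the subsets of $\{1,\dots,d\}$.

Introduce a variable $x_I$ for each $I$, and one further variable $x_*$. Write $x_0=x_\emptyset$ and $x_i=x_{\{i\}}$. Let $P=0$ be the system

$$(26)\qquad x_0x_I-x_ix_{I-\{i\}}=0\qquad(|I|\ge2,\ i=\max I),$$

$$(27)\qquad |x|^2-nx_0^2=0,$$

$$(28)\qquad \sum_Ic^j_Ix_I^2=0\qquad\text{for all }j.$$

Property (22) follows from (27). If $x_0=1$, then (26) says that $x_I=\prod_{i\in I}x_i$, and (28) says that $(x_1^2,\dots,x_d^2)\in M$. By (25) and (27),

$$(29)\qquad |x_I^2-1|\le\frac2{5n},\qquad |x_*^2-1|\le\sum_I|x_I^2-1|<\frac25.$$

Thus no coordinate vanishes, and each choice of the signs $\epsilon_1,\dots,\epsilon_d,\epsilon_*$ of $x_1,\dots,x_d,x_*$ gives one copy of $M$.

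Near such a copy, within the hyperplane $x_0=1$, the equations (26) and (27) have independent gradients, since they determine the $x_I$ and $x_*$ successively. They define a manifold with local coordinates $v_i=x_i^2$, on which (28) is the original system. By (7), the restriction of $P$ to the hyperplane is clean and has the required multiplier bundle. The same holds for $P$ itself, since $Z$ consists of the nonzero multiples of its points with $x_0=1$, and $P_x(\xi)\xi=0$ on $Z$. This proves cleanness and (23).

By (29), the copy with given signs lies within distance $4/5$ of the vector $e$ with coordinates $e_I=\prod_{i\in I}\epsilon_i$ and $e_*=\epsilon_*$. As functions of the signs, these coordinates are orthonormal. Hence the mean of $(ae)^2$ over all choices of signs is $|a|^2$, and $|ae|\ge|a|$ for some choice. The corresponding copy, or its negative, lies in $\{ax>0\}$. This proves (24).

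For the last assertion, omit the duplication, and arrange (25) with $d=25$, $n=27$. Use only the variables $x_0,x_1,\dots,x_{25},x_*$. For an even $k\geq 2\deg F$, take the forms

$$x_0^kF^j(x_1^2/x_0^2,\dots,x_{25}^2/x_0^2),\qquad |x|^{k-2}(|x|^2-27x_0^2),$$

with denominators cleared. The same argument applies, with $I$ restricted to sets of at most one element. Q.E.D.

## 5. The Impossibility of a Weakest Verifiable Qualification.

**Theorem 3.** *There is an algorithm which assigns to every Diophantine equation $D$ a system $P_D$ of quadratic forms with integer coefficients, having the following properties.*

(a) *If $D$ is unsolvable, the constraints $h=0$ are Lagrange regular for every $h$ of class $C^2$ with 2-jet $P_D$.*

(b) *If $D$ is solvable, then for every sufficiently large $l$ there is a system $Q$ of forms of degree $l$ such that the origin is an isolated solution of $P_D+Q=0$. For these constraints every differentiable $f$ has a local maximum at the origin, and multipliers exist only if $\bar f_x=0$.*

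*The same holds with 13 forms in 27 variables, of a degree $k$ depending on $D$, when $C^k$ and the $k$-jet are used in* (a).

Proof: Let $P=P_D$ be either of the systems of Lemma 5, and let $k$ be its degree.

If $D$ is unsolvable, then by Lemma 4 and (23) no copy of $M$ carries a multiplier field. By (24), no set $Z\cap\{ax>0\}$ with $a\neq0$ carries one. Theorem 2 gives (a).

If $D$ is solvable, there is a multiplier field $u$ on the compact set $Z_1=Z\cap\{x_0=1\}$. By the Weierstrass approximation theorem, there is a polynomial vector $\sigma$ on the hyperplane $x_0=1$ with

$$(30)\qquad u(\xi)\sigma(\xi)>0\quad\text{on }Z_1.$$

For $l>\max(k,\deg\sigma)$, put $Q(x)=x_0^l\,\sigma(x/x_0)$.

Suppose $P+Q$ had a sequence of nonzero zeros tending to the origin. Along a subsequence, their directions converge to a point of $Z$. By (22), these zeros can be written as $t_j\xi_j$, where $t_j\ne0$, $t_j\to0$, and the $\xi_j$ lie in the hyperplane $x_0=1$ and converge to some $\xi\in Z_1$. Then

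$$P(\xi_j)=-t_j^{\,l-k}\sigma(\xi_j).$$

Lemma 2 gives $u(\xi)\sigma(\xi)=0$, contrary to (30). Hence the origin is isolated. The statement about multipliers follows because all the gradients of $P+Q$ vanish there. Q.E.D.

In the corollaries, the numbers of variables and constraints are unrestricted.

**Corollary 2:** *Let $k\ge2$. It is undecidable whether a rational $k$-jet of equality constraints is qualifying. Moreover, every verifiable constraint qualification of order $k$ is strictly stronger than another verifiable one. Both statements remain true if only $C^\infty$, analytic, or polynomial constraints are admitted.*

Proof: Regard the quadratic system $P_D$ as a $k$-jet, and take $l>k$ in (b). In each of the classes named, this jet is qualifying exactly when $D$ is unsolvable. By (11), the question is undecidable, and a verifiable qualification must omit $P_D$ for some unsolvable $D$. Adjoining that jet gives a weaker qualification, which is still verifiable. Q.E.D.

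**Corollary 3:** (necessary conditions). *Let $k\ge2$. Suppose an algorithm examines rational $k$-jets of a maximand and equality constraints, and never rejects the jets of a polynomial problem having a local maximum at the origin. Then it fails to reject the jets of some linear maximand and quadratic constraints, although no $C^2$ problem with the same first and second derivatives has a local maximum there.*

Proof: Take the maximand $x_0$ and the constraints $P_D=0$. If $D$ is solvable, these jets are not rejected, by (b). By (11), there is then an unsolvable $D$ for which they are not rejected. For that $D$, a local maximum would require $\bar f_x=0$, by (a). Q.E.D.

**Corollary 4:** *If Zermelo–Fraenkel set theory with the axiom of choice is consistent, there is a system of quadratic forms with integer coefficients which is a qualifying 2-jet, but cannot be proved in that theory to be one.*

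Proof: If $D$ is solvable, the theory proves this, and hence proves by Theorem 3 that $P_D$ is not qualifying. By consistency it does not also prove the contrary. If it proved $P_D$ qualifying for every unsolvable $D$, a search through all proofs would contradict (11). Q.E.D.

Remark: Theorem 3 concerns what can be inferred from derivatives at one point. When polynomial constraints with rational coefficients are given in full, Lagrange regularity is decidable by (2) and (3). Conditions imposed on a whole neighborhood, such as the convexity assumed in Theorem 3 of [1], are not qualifications of finite order. The results above do not settle whether the weakest qualification of order two is decidable when the number of linear relations among the gradients of the equality constraints is positive but bounded.
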